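# Near-Optimal Identification of All ε-Best Compounds in Free–Wilson Libraries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Free–Wilson model, a compound is a choice of one substituent at each of $N$ sites, and its potency is the sum of their effects. There are $d$ parameters and exponentially many compounds. Existing near-optimal methods for identifying all $\varepsilon$-best compounds enumerate the library. We give a $\delta$-PAC algorithm whose running time is polynomial in $d$, the number of assays, and the magnitude of the rewards. On every instance with $M\ge2$ $\varepsilon$-best compounds, its expected number of assays is
$$O(\kappa\log^2 (2N))\,T^*\log(2/\delta)+\widetilde O\big(\ell(L+N)\big),\qquad \kappa=\min\{\ell,N,\log_2M\}.$$
Here $\ell$ bounds the number of substituents per site, $T^*$ is the information-theoretic characteristic time, and $L$ is a local minimax complexity over all adaptive procedures at constant confidence. For bounded $\ell$, both benchmarks are therefore met up to logarithmic factors and an additive $\widetilde O(d)$, with no factor of the dimension or of the logarithm of the library size. The main tool is a polynomial-time approximation of optimal design for the exponentially many contrasts generated by a dynamic program.

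**Key words:** drug discovery; linear bandits; pure exploration; optimal design; local minimax complexity

## 1. Introduction

Early drug discovery seeks a list of promising compounds, because most candidates fail later for reasons unrelated to potency. The candidates are often built by attaching substituents to a common scaffold. The library then grows exponentially with the number of sites: peptides of length twenty already number $20^{20}$. The additive model of Free and Wilson (1964) makes such a library learnable, since each assay is informative about every compound that shares a substituent with the one tested.

The manuscript *Pure Exploration Linear Bandit Drug Discovery* (Anonymous, n.d.) formulates this task as the identification of all $\varepsilon$-best arms in a linear bandit. It tests its algorithm, LinFACTE, on a Free–Wilson library of 960 compounds. Two obstacles prevent the approach from scaling. LinFACTE processes all $K$ compounds individually. Its guarantee also carries a factor $d$ and a union-bound factor $\log K$, each of which grows at least linearly in the number of sites.

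We show that both obstacles can be removed together.

### 1.1. Main Contributions

**Optimal design without enumeration.** We approximate the best design for exponentially many comparisons by semidefinite programs of polynomial size (Theorem 1). This covers both the maximum-variance criterion and the Gaussian-width criterion.

**Two lower bounds.** We construct a certificate for the answer and show that every $\delta$-PAC algorithm pays its cost, up to the factor $\kappa$ (Theorem 2). We then show that the Gaussian-width cost of finding the certificate is locally unavoidable, even for adaptive procedures (Theorem 3).

**An algorithm that meets both.** Theorem 4 gives the bound in the abstract, and a corresponding bound when slack is allowed. The leading term is optimal up to polylogarithmic factors whenever $\ell$ is polylogarithmic or the answer has polynomial size. To our knowledge, this is the first such guarantee for a method whose running time is polynomial in $d$ rather than $K$.

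### 1.2. Related Literature

**1.2.1. Sequential Design for Drug Discovery.** Negoescu et al. (2011) apply the knowledge gradient to the Free–Wilson model to find one good compound. Li et al. (2025) study all-$\varepsilon$ identification in linear bandits and report a time complexity of $O(Kd^2)$. They state the same lower bound as Theorem 3 of Anonymous (n.d.). Example 3 shows that this bound fails on some Free–Wilson instances, so we compare with the characteristic time itself.

**1.2.2. Pure Exploration.** Mason et al. (2020) introduced the all-$\varepsilon$ problem. Al Marjani et al. (2022) attained its characteristic time for unstructured bandits, following Garivier and Kaufmann (2016). Mason et al. (2022) treat linear and kernel models, with time polynomial in $K$ and a $\log K$ factor in the sample bound. We take the separation of exploration from verification from Karnin (2016) and Chen et al. (2017).

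**1.2.3. Linear and Combinatorial Bandits.** Designs aimed at differences of arms are due to Soare et al. (2014) and Fiez et al. (2019). Katz-Samuels et al. (2020) introduced Gaussian-width designs and the gap-normalized refinement that we adapt. Their efficient algorithm observes coordinates individually, and their width lower bound concerns a non-interactive estimator. When only sums are observed, Du et al. (2021) find the best arm in polynomial time and match the lower bound on a family of instances. Maiti et al. (2026) study worst-case rates for finding one $\varepsilon$-best arm.

Several tools are borrowed. Our rounding uses the inequality behind Nesterov's (1998) $\pi/2$ theorem, and recursive halving of paths goes back to Savitch (1970). One step of Theorem 3 uses moment matching (Lepski et al. 1999, Cai and Low 2011), with nodes at the squares as in Špalek (2008). Meisami (2026) showed how to transfer such priors to adaptive sampling on the cube, and we use that transfer.

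## 2. Problem Formulation

Throughout, $C$ denotes a universal constant that may change between occurrences. For $V\succeq0$, write $\|v\|_V^2=v^\top Vv$ and $\|y\|_{V^{-1}}=\sup\{\langle y,v\rangle:\|v\|_V<1\}$. Thus $\|y\|_{V^{-1}}\le a$ if and only if $yy^\top\preceq a^2V$.

### 2.1. Free–Wilson Linear Bandits

Site $n\in[N]$ has $\ell_n\ge2$ substituents. Put $\ell=\max_n\ell_n$, $d=\sum_n\ell_n$ and $K=\prod_n\ell_n$. A compound $x\in\prod_n[\ell_n]$ has feature vector $a_x=\sum_ne_{n,x_n}\in\mathbb R^d$. Assaying it returns $\langle a_x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise, where $\theta\in\mathbb R^d$ is unknown. An intercept can be absorbed into one site.

### 2.2. All ε-Best Compounds Identification

Fix an optimal compound $x^*$ and define
$$\Delta(x)=\langle a_{x^*}-a_x,\theta\rangle,\qquad G_\varepsilon=\{x:\Delta(x)\le\varepsilon\},\qquad \eta=\min_x|\Delta(x)-\varepsilon|.$$
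Let $M=|G_\varepsilon|$ and $R=\max_x\Delta(x)$.

An algorithm is *$\delta$-PAC* if, for every $\theta$, it returns a set other than $G_\varepsilon$ with probability at most $\delta$, and it stops almost surely when $\eta>0$. Its number of assays is $\tau$. For a slack $\gamma>0$, a set $G$ is *$\gamma$-valid* if $G_\varepsilon\subseteq G\subseteq G_{\varepsilon+\gamma}$.

Correctness will hold for every $\theta$. Optimality is stated for $M\ge2$, that is, when the answer contains more than the best compound. In that case $\eta\le\varepsilon$, and $\eta$ is attained at some $x\ne x^*$.

### 2.3. Two Benchmarks

For a distribution $p$ on compounds, let $V_p=\sum_xp_xa_xa_x^\top$. The *characteristic time* is defined by
$$\frac1{T^*}=\max_p\ \inf_{\lambda:\,G_\varepsilon(\lambda)\ne G_\varepsilon(\theta)}\tfrac12\|\lambda-\theta\|_{V_p}^2 .$$
Every $\delta$-PAC algorithm has $\mathbb E_\theta\tau\ge T^*\log(1/(2.4\delta))$ (Garivier and Kaufmann 2016).

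For moderate confidence we use the *local minimax complexity* $L_s$. It is the smallest budget with which some adaptive procedure returns an $s$-valid set with probability at least $0.9$ under every $\lambda$ with $\|\lambda-\theta\|_\infty\le5s$. The procedure may depend on $\theta$ and may use unlimited computation.

### 2.4. Optimal Design

A *contrast* is a vector whose entries sum to zero within each site. Call a positive semidefinite matrix *normalized* if each site's diagonal block has trace at most one. Define the *cost*
$$c(V)=\min\{t:\ V\preceq t(X+\ell D),\ X\text{ and }D\text{ normalized},\ D\text{ diagonal}\}.$$
The cost is monotone, positively homogeneous, subadditive, and invariant under sign changes of coordinates. Also $c(V_p)\le1$ and $c(I)\le1$.

**Proposition 1.** *There is a procedure* Measure$(V)$ *that uses at most $C\ell(c(V)+N\log(2d))$ assays and returns an estimate $\hat\theta$ with the following property. Conditionally on the compounds assayed, $\langle y,\hat\theta-\theta\rangle$ is centered Gaussian with variance at most $\|y\|^2_{V^{-1}}$ for every contrast $y$. Its expected running time is polynomial in $d$ and the number of assays.*

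For a finite family $\mathcal Y$ and $V\succ0$, let $w(\mathcal Y,V)=\mathbb E\max_{y\in\mathcal Y}|\langle y,\xi\rangle|$, where $\xi\sim\mathcal N(0,V^{-1})$. This is nonincreasing in $V$. Our two design criteria are
$$\rho(\mathcal Y)=\inf\{c(V):\max_{y\in\mathcal Y}\|y\|_{V^{-1}}\le1\},\qquad \omega(\mathcal Y)=\inf\{c(V):w(\mathcal Y,V)\le1\}.$$
They satisfy $\rho\le(\pi/2)\omega$.

### 2.5. Further Notation

At scale $s>0$, put
$$m_s(x)=s+\min\{\Delta(x),|\Delta(x)-\varepsilon|\},\qquad H_s=\omega\Big(\Big\{\frac{a_{x^*}-a_x}{m_s(x)}\Big\}_x\Big)+\frac1{s^2}.$$
Then $H_s$ is nonincreasing in $s$, and $H_{s/b}\le b^2H_s$ for $b\ge1$.

Given an estimate $\hat\theta$, let $r$ be an empirically best compound, and set
$$\hat u_{nj}=\hat\theta_{n,r_n}-\hat\theta_{nj}\ge0,\qquad \hat\Delta(x)=\sum_n\hat u_{n,x_n},\qquad y_x=a_r-a_x .$$
Define $\hat G$, $\hat\eta$ and $\hat m_s$ as $G_\varepsilon$, $\eta$ and $m_s$, with $\hat\Delta$ in place of $\Delta$. Let $\hat\alpha=\min_{x\in\hat G}(\varepsilon-\hat\Delta(x))$.

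The estimate is *$s$-accurate* if $|\hat\Delta(x)-\Delta(x)|\le m_s(x)/100$ for all $x$. To *reset* site $n$ of a compound is to replace its substituent by $r_n$.

## 3. Algorithm

### 3.1. Sampling Rule

A *knapsack family* has the form $\{y_x/t(\hat\Delta(x))\}$. Here $x$ ranges over a product of subsets of substituents, and $t$ is a positive tolerance. An infinite tolerance omits the compound.

The family's *graph* is the usual dynamic program. Its nodes are the reachable pairs $(n,u)$ of a layer and a partial sum. Substituent $j$ gives an edge from $(n-1,u)$ to $(n,u+\hat u_{nj})$, with label $e_{n,r_n}-e_{nj}$. Compounds correspond to paths, and a compound's tolerance depends only on its terminal node.

**Theorem 1.** *Let $\mathcal Y$ be a knapsack family whose graph has $Q$ edges, and let $\delta'\in(0,1)$. Each of the following can be computed in time polynomial in $d$, $Q$ and the input length.*

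*(a) A matrix $V$ with $\max_{y\in\mathcal Y}\|y\|_{V^{-1}}\le1$ and $c(V)\le C\log^2(2N)\rho(\mathcal Y)$.*

*(b) A matrix $V$ with $c(V)\le C\log^3(2N)\log(2Q/\delta')\,\omega(\mathcal Y)$ such that, for any $V'\succeq V$, the output $\tilde\theta$ of* Measure$(V')$ *satisfies $\max_{y\in\mathcal Y}|\langle y,\tilde\theta-\theta\rangle|\le1$ with probability at least $1-\delta'$.*

The exploration stage uses part (b) to halve its scale repeatedly.

**Algorithm 1: Explore$(\gamma,\delta')$**

1. Set $\sigma=400\sqrt{N\log(4K^2/\delta')}$ and $\hat\theta=$ Measure$(I)$.
2. For $i=1,2,\dots$:
   - Round the entries of $\hat\theta$ to the nearest multiples of $\sigma/(10^4N)$.
   - If $\hat\eta\ge\sigma$, return $\hat G$. Otherwise, if $\sigma\le\gamma$, return $\{x:\hat\Delta(x)\le\varepsilon+\gamma/2\}$.
   - Obtain $V$ from Theorem 1(b) for $\{2000\,y_x/\hat m_\sigma(x)\}_x$, with failure probability $\delta'/(4i^2)$.
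   - Set $\hat\theta=$ Measure$(V+\sigma^{-2}I)$, then halve $\sigma$.

The returned set is represented by $\hat\theta$ and a threshold. Using the graph, its members can be counted, sampled, or listed with polynomial delay.

### 3.2. Stopping Rule and Decision Rule

Suppose $\hat\eta>0$. Call a substituent *heavy* if $\hat u_{nj}\ge\hat\alpha$. The *certificate* $\mathcal Z$ is the union of three knapsack families:
$$\mathcal Z_1=\Big\{\frac{y_x}{\varepsilon-\hat\Delta(x)}:x\in\hat G\Big\},\qquad \mathcal Z_2=\Big\{\frac{y_x}{\hat\alpha+\hat\Delta(x)}:\text{all }x\Big\},$$
$$\mathcal Z_3=\Big\{\frac{y_x}{\hat\Delta(x)-\varepsilon}:x\notin\hat G,\text{ and every }x_n\ne r_n\text{ is heavy}\Big\}.$$
They control, respectively, the accepted compounds, the optimal value, and the rejected compounds.

**Algorithm 2: Exact identification**

For $b=1,2,\dots$, make the following attempt with fresh data. Abandon it before any call to Measure that would take it beyond $2^b$ assays.

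1. Run Explore$(0,1/10)$ and form $\mathcal Z$ from its final estimate $\hat\theta$.
2. Let $V_1$ be the sum of the matrices from Theorem 1(a) for $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$.
3. Let $V_2$ be the sum of the matrices from Theorem 1(b) for $8\mathcal Z_1,8\mathcal Z_2,8\mathcal Z_3$, each with failure probability $1/30$.
4. Set $\tilde\theta=$ Measure$(32\log(4b^2/\delta)V_1+V_2)$.
5. If $\max_{z\in\mathcal Z}|\langle z,\tilde\theta-\hat\theta\rangle|\le1/4$, stop and return $\hat G$.

Step 5 requires only shortest and longest paths to each terminal node.

## 4. Main Theoretical Results

### 4.1. Lower Bounds

Recall that $\kappa=\min\{\ell,N,\log_2M\}$. The first result bounds the characteristic time from below by the cost of the certificate.

**Theorem 2.** *Suppose $M\ge2$, $\eta>0$, and $\hat\theta$ is $\hat\eta$-accurate with $\hat\eta>0$. Then $\ell\rho(\mathcal Z)\le C\kappa T^*$.*

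The second shows that the cost of exploration is locally necessary.

**Theorem 3.** *If $M\ge2$, $s>0$ and $\eta\le s\le\varepsilon$, then $H_s\le C\log^5(2d)\,L_s$.*

### 4.2. Upper Bounds

Let $\Lambda_s=\log(2+d+R+1/s)$.

**Theorem 4.** *Let $\delta\in(0,1)$.*

*(a) Algorithm 2 is $\delta$-PAC. If $M\ge2$ and $\eta>0$, then*
$$\mathbb E_\theta\tau\le C\kappa\log^2(2N)\,T^*\log(2/\delta)+C\ell\Lambda_\eta^{10}(L_\eta+N).$$

*(b) Let $0<\gamma\le\varepsilon$, $s=\max\{\gamma,\eta\}$ and $M\ge2$. With probability at least $1-\delta$,* Explore$(\gamma,\delta)$ *returns a $\gamma$-valid set using at most $C\ell(\Lambda_s+\log(1/\delta))^{10}(L_s+N)$ assays.*

*(c) Both algorithms run in time polynomial in $d$, $\tau$, the input length, and the largest absolute reward observed.*

Time counts arithmetic operations, in expectation over the internal redraws in Measure. In (b), $\tau$ is itself polynomial in $d$, $1/\gamma$, $\log(2+R)$ and $\log(1/\delta)$. The dependence on the magnitude of the rewards in (c) cannot be made logarithmic.

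**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm satisfying Theorem 4(a) runs in time polynomial in $d$, $\tau$, and the bit lengths of its input and rewards, even when $\ell=2$.*

**4.2.1. Proof Sketch.** Recursive halving writes every path as a sum of $O(\log N)$ corrections. Each correction splits into blocks whose signs can be flipped independently while remaining a difference of two paths with the same terminal. Hence a block-diagonal design is nearly optimal for that correction. For such a design, variances add along paths, so dynamic programming expresses all the constraints. Exploration then costs about $\ell H_\eta$, and verification adds about $\ell\rho(\mathcal Z)\log(1/\delta)$. Theorems 3 and 2 compare these costs with the two benchmarks. Complete proofs are in the E-Companion.

## 5. Examples

All sites in this section are binary. For an alternative $\lambda$, let $v_n$ be the change in the difference between the two effects at site $n$. The uniform design gives $\|\lambda-\theta\|_{V_p}^2\ge\|v\|_2^2/4$.

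**Example 1 (many sites at the price of one).** Let every site gap be $\varepsilon-\eta$, with $\eta\le\varepsilon/4$. Changing the answer requires $\|v\|_\infty\ge\eta$, so $T^*\le8/\eta^2$. Also $\|a_{x^*}-a_x\|_1\le Cm_\eta(x)/\eta$, so $H_\eta\le C\log(2d)/\eta^2$. By (EC.7) below, Algorithm 2 uses $\widetilde O(\eta^{-2}+N)$ assays at constant confidence. Theorem 4 of Anonymous (n.d.) gives order $N^2/\eta^2$.

**Example 2 (correlated designs are necessary).** Let every site gap be 1, with $\varepsilon=N-\eta$ and $\eta=1/(2\sqrt N)$. Changing the answer requires $\|v\|_1\ge1/2$ or $|\sum_nv_n|\ge\eta$. Give weight $1/2$ to the uniform design and $1/4$ to each of the best and worst compounds. This shows $T^*\le16/\eta^2$.

For any design with independent sites, reduce every gap by $\eta/N$ and shift the intercept to preserve the average reward. The answer changes, and $\|\lambda-\theta\|^2_{V_p}\le\eta^2/(4N)$. Such designs therefore lose a factor of at least $N/2$.

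**Example 3 (the earlier lower bound fails).** Let $\eta=\varepsilon/(2\sqrt N)$. Give site 1 the gap $\varepsilon+\eta$ and every other site the gap $\eta/N$. Changing the answer requires $|v_1|\ge\eta$ or $\|v\|_1\ge\varepsilon/2$, so $T^*\le8/\eta^2$.

Every design has $\|e_{n1}-e_{n2}\|_{V_p^{-1}}\ge2$. Hence $\|a_{x^*}-a_x\|_{V_p^{-1}}^2$ averages at least $N-1$ over $x\notin G_\varepsilon$. These compounds have $\Delta(x)-\varepsilon\le2\eta$, so expression (38) of Anonymous (n.d.) is at least $(N-1)/(2\eta^2)$. For large $N$ and small $\delta$, Algorithm 2 beats that claimed bound. The expression allows only $x^*$ to witness that a compound is not $\varepsilon$-best, whereas here it suffices to change site 1.

## 6. Conclusion

With a bounded number of substituents per site, an exponentially large Free–Wilson library can be screened in polynomial time at nearly the best possible statistical cost. The leading term of Theorem 4(a) is compared with a lower bound at the instance itself. The confidence-free term is compared with the worst case in a small neighborhood, and we do not claim that it is necessary at every instance. We have not optimized constants or logarithmic powers. Whether $\kappa$ can be made polylogarithmic when $\ell$, $N$ and $\log M$ are all large remains open.

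## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*.

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.

Anonymous (n.d.) Pure exploration linear bandit drug discovery. Manuscript submitted to *Operations Research*.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen L, Gupta A, Li J, Qiao M, Wang R (2017) Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.

Du Y, Kuroki Y, Chen W (2021) Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*.

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS*.

Free SM, Wilson JW (1964) A mathematical contribution to structure-activity studies. *J. Med. Chem.* 7.

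Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

Karnin Z (2016) Verification based solution for structured MAB problems. *NeurIPS*.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound. *NeurIPS*.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS*.

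Meisami A (2026) Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

Negoescu DM, Frazier PI, Powell WB (2011) The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS J. Comput.* 23.

Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.

Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4.

Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *NeurIPS*.

Špalek R (2008) A dual polynomial for OR. arXiv:0803.4516.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

# E-Companion

## EC.1. Proof of Proposition 1

By semidefinite programming, find $t\le c(V)+1$ and normalized $X,D$, with $D$ diagonal, such that $V\preceq t(X+\ell D)$. A prime on a matrix or contrast denotes deletion of the coordinates $(n,1)$. With $\vartheta_{nj}=\theta_{nj}-\theta_{n1}$, every contrast satisfies $\langle y,\theta\rangle=\langle y',\vartheta\rangle$.

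Let $f$ be a vector with entries in $\{0,\pm1\}$ and at most one nonzero entry per site. Assay the compound specified by its positive entries and the compound specified by its negative entries, using substituent 1 elsewhere. The difference of the rewards is $\langle f,\vartheta\rangle+\mathcal N(0,2)$. We draw $f$ from an equal mixture of three laws.

In the first, draw $g\sim\mathcal N(0,X')$. Independently at each site, select coordinate $i$ with probability $\sqrt{X_{ii}/\ell}$, and none with the remaining probability. Give the selected coordinate the sign of $g_i$. The selection probabilities sum to at most one by Cauchy–Schwarz. We have
$$\mathbb E ff^\top\succeq\mathbb E\big[\mathbb E[f\mid g]\,\mathbb E[f\mid g]^\top\big]=\frac2{\pi\ell}\Big(\sqrt{X_{ii}X_{jj}}\arcsin\frac{X_{ij}}{\sqrt{X_{ii}X_{jj}}}\Big)_{ij}\succeq\frac2{\pi\ell}X'.$$
Coordinates with $X_{ii}=0$ contribute zero. The last step holds because $\arcsin u-u$ has nonnegative Taylor coefficients, and entrywise powers preserve positive semidefiniteness.

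In the second law, select $i$ with probability $D_{ii}$ and use independent fair signs. The second moment is $D'$. The third law is the second with $D=I/\ell$.

The mixture has second moment $\Sigma\succeq(X'+\ell D'+I)/(5\ell)$, so $f^\top\Sigma^{-1}f\le5\ell N$. For $n$ independent draws, the matrix Chernoff bound (Tropp 2012) gives $\sum_if_if_i^\top\succeq n\Sigma/2$ except with probability $d\,e^{-n/(40\ell N)}$.

Take $n=\lceil20\ell(t+1)+40\ell N\log(2d)\rceil$. Then $\sum_if_if_i^\top\succeq2(V'+I)$ with probability at least $1/2$. Redraw until this holds, and only then run the assays. Least squares has covariance at most $(V'+I)^{-1}$, and we set $\hat\theta_{n1}=0$. Since $yy^\top\preceq a^2V$ implies $y'y'^\top\preceq a^2V'$, the variance claim follows. □

## EC.2. Proof of Theorem 1

Delete all nodes that do not lie on a path to a terminal of finite tolerance. Add zero-labelled layers so that there are $2^J<2N$ layers. Write $y(\pi)$ for the label sum of a path $\pi$, and $t(\pi)$ for its tolerance.

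**Step 1: Decomposition.** Fix a canonical path between every connected pair of nodes. For $0\le h\le J$, cut $\pi$ into $2^h$ equal segments, and replace each by the canonical path with the same endpoints. Call the result $\pi_h$, and put $\pi_{J+1}=\pi$. Then
$$y(\pi)=\sum_{h=0}^{J+1}z^h,\qquad z^0=y(\pi_0),\qquad z^h=y(\pi_h)-y(\pi_{h-1}).$$

The *blocks* of level $h\ge1$ are the $2^{h-1}$ equal intervals of layers, and level 0 has one block. Write $z^h=\sum_Iz^h_I$ as a sum over blocks, and call the pieces *atoms*. An atom is determined by a terminal, by three nodes (two endpoints and a midpoint), or by an edge. So there are polynomially many atoms, and each is a contrast.

For $h\ge1$, the paths $\pi_h$ and $\pi_{h-1}$ meet at every block boundary. Given signs $\chi_I$, let $\pi'$ follow $\pi_h$ on positive blocks and $\pi_{h-1}$ on negative blocks. Let $\pi''$ do the opposite. Both end at the terminal of $\pi$, and
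$$\sum_I\chi_Iz^h_I=y(\pi')-y(\pi'').$$
Consequently, at every level including level 0, and for every vector $v$,
$$\sum_I|\langle z_I^h,v\rangle|\le2t(\pi)\max_{y\in\mathcal Y}|\langle y,v\rangle|.\tag{EC.1}$$

**Step 2: Block-diagonal designs suffice.** For each level $h$ and each $q\in\{1,2\}$, consider the following program over $U\succeq0$ that is block diagonal for that level:
$$\min\ c(U)\quad\text{subject to}\quad\sum_I\|z_I^h\|_{U^{-1}}^q\le t(\pi)^q\ \text{ for all }\pi.\tag{EC.2}$$

Let $\bar V$ be the block-diagonal part of a matrix $V$. It is the average of $S_\chi VS_\chi$ over the block sign matrices $S_\chi$. Hence $c(\bar V)\le c(V)$.

Suppose $V$ is feasible for $\rho(\mathcal Y)$. By (EC.1), $z^h(z^h)^\top\preceq4t(\pi)^2S_\chi VS_\chi$ for every $\chi$. Averaging gives $\|z^h\|^2_{\bar V^{-1}}\le4t(\pi)^2$, and this squared norm is additive over blocks. Thus for $q=2$, the value of (EC.2) is at most $4\rho(\mathcal Y)$.

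Suppose instead that $V$ is feasible for $\omega(\mathcal Y)$. Taking expectations in (EC.1) with $v\sim\mathcal N(0,V^{-1})$ gives $\sum_I\|z_I^h\|_{V^{-1}}\le3t(\pi)$. Passing to a principal submatrix shows that $\|z_I^h\|_{\bar V^{-1}}\le\|z_I^h\|_{V^{-1}}$. Thus for $q=1$, the value is at most $9\omega(\mathcal Y)$.

**Step 3: Polynomial size.** Introduce a potential $\phi$ on the nodes at block boundaries. The constraints of (EC.2) hold exactly when $\phi$ can be chosen so that:

- $\phi$ vanishes at the source;
- $\phi\le t^q$ at each terminal;
- $\phi(v)-\phi(u)\ge\|z\|^q_{U^{-1}}$ for every atom $z$ of the level with endpoints $u,v$.

Sufficiency follows by summing along a path. For necessity, take longest-path distances.

For $z\ne0$, the inequality $a\ge\|z\|_{U^{-1}}^q$ is equivalent to $a>0$, $U\succeq bzz^\top$ and $b\ge a^{-2/q}$ for some $b$. These conditions are semidefinite representable. The program is feasible with a large multiple of $I$. Unless all atoms vanish, its value is at least $((\ell+1)\max t^2)^{-1}$, because atoms are integer vectors. A feasible solution $U_h$ within a factor of two of the optimum can therefore be found in polynomial time.

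**Step 4: Recombination.** For (a), take $q=2$ and $V=(J+2)\sum_hU_h$. By Cauchy–Schwarz,
$$y(\pi)y(\pi)^\top\preceq(J+2)\sum_hz^h(z^h)^\top\preceq t(\pi)^2V,$$
and $c(V)\le8(J+2)^2\rho(\mathcal Y)$.

For (b), let $A$ be the total number of atoms. Take $q=1$ and $V=2(J+2)^2\log(2A/\delta')\sum_hU_h$. By Proposition 1 and a union bound, with probability at least $1-\delta'$, every atom $z$ of every level $h$ satisfies
$$|\langle z,\tilde\theta-\theta\rangle|\le\|z\|_{U_h^{-1}}/(J+2).$$
Summing over blocks and levels gives $|\langle y(\pi),\tilde\theta-\theta\rangle|\le t(\pi)$. The cost bound follows from Step 2. □

## EC.3. The Certificate and Proof of Theorem 2

### EC.3.1. Preliminaries

If $\hat\theta$ is $\sigma$-accurate, then
$$\Delta(r)\le\sigma/99,\qquad|\hat m_\sigma-m_\sigma|\le m_\sigma/100,\qquad\omega(\{y_x/\hat m_\sigma(x)\}_x)\le CH_\sigma.\tag{EC.3}$$
The first statement is accuracy at $r$. The second holds because $m_\sigma$ is 1-Lipschitz in the gap. The third follows from $y_x=(a_{x^*}-a_x)-(a_{x^*}-a_r)$ and $m_\sigma(r)\le2m_\sigma(x)$.

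Next, let $F$ be a set of substituents not used by a compound $r$. Define $B:\mathbb R^F\to\mathbb R^d$ by $Be_{nj}=e_{n,r_n}-e_{nj}$. For $a,b\ge0$,
$$c\big(B(aI+b(V_p)_{FF})B^\top\big)\le4a+2b.\tag{EC.4}$$
Indeed, $B(V_p)_{FF}B^\top$ has site traces at most 2, and $BB^\top$ is dominated by a diagonal matrix with site traces at most $4\ell$.

**Lemma EC.1.** *If $\hat\eta>0$ and $|\langle z,\theta-\hat\theta\rangle|\le1/2$ for all $z\in\mathcal Z$, then $\hat G=G_\varepsilon$.*

*Proof.* The condition on $\mathcal Z_2$ at $x^*$ gives $\Delta(r)\le\hat\alpha/2$. For $x\in\hat G$, the condition on $\mathcal Z_1$ then gives
$$\Delta(x)=\langle y_x,\theta\rangle+\Delta(r)\le\hat\Delta(x)+\tfrac12(\varepsilon-\hat\Delta(x))+\tfrac12\hat\alpha\le\varepsilon.$$

For $x\notin\hat G$, reset its non-heavy sites one at a time to obtain $x'$. Each step lowers $\hat\Delta$ by less than $\hat\alpha$, and no compound has $\hat\Delta\in(\varepsilon-\hat\alpha,\varepsilon]$. So $x'\notin\hat G$, and $\mathcal Z_3$ gives $\langle y_{x'},\theta\rangle>\varepsilon$. Resetting only the heavy sites of $x$ improves its true mean by exactly this amount. Hence $\Delta(x)>\varepsilon$. □

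**Lemma EC.2.** *If $\hat\theta$ is $\hat\eta$-accurate with $\hat\eta>0$, then $|\langle z,\theta-\hat\theta\rangle|\le1/8$ on $\mathcal Z$, $\hat G=G_\varepsilon$, and $\eta\le2\hat\eta$. If also $\eta>0$, then $\omega(\mathcal Z)\le CH_\eta$.*

*Proof.* Each denominator $t(x)$ in $\mathcal Z$ is at least $\max\{\hat\eta,\hat m_{\hat\eta}(x)/2\}$. By (EC.3),
$$|\hat\Delta(x)-\Delta(x)|\le t(x)/49,\qquad\Delta(r)\le t(x)/99.\tag{EC.5}$$
Since $\langle y_x,\hat\theta-\theta\rangle=\hat\Delta(x)-\Delta(x)+\Delta(r)$, the first claim follows. Lemma EC.1 gives the second. At a compound attaining $\hat\eta$ we have $\hat m_{\hat\eta}\le2\hat\eta$, so accuracy gives $\eta\le2\hat\eta$. Finally, $\omega(\mathcal Z)\le CH_{\hat\eta}\le CH_\eta$. □

### EC.3.2. Proof of Theorem 2

Take an optimal $p$ in the definition of $T^*$, and put $V=T^*V_p/2$. Every perturbation $v$ with $\|v\|_V<1$ preserves the answer.

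**Step 1: $T^*\ge2/\eta^2$.** Take $x\ne x^*$ attaining $\eta$. If $x\in G_\varepsilon$, lower a substituent that it does not share with $x^*$ by slightly more than $\eta$. Otherwise, raise its substituents by a total of $\eta$ without exceeding any site maximum. In either case the answer changes, and the largest change in any mean can be made arbitrarily close to $\eta$.

**Step 2: The families $\mathcal Z_1$ and $\mathcal Z_2$.** For $x\in G_\varepsilon$ and any $x'$, the halfspace $\langle a_{x'}-a_x,\lambda\rangle>\varepsilon$ contains only instances with a different answer. Therefore
$$\|a_{x'}-a_x\|_{V^{-1}}\le\varepsilon-\Delta(x)+\Delta(x').$$
Taking $x'=r$ and using (EC.5) bounds the norms of $\mathcal Z_1$ by $C$.

Let $x_\alpha$ attain $\hat\alpha$. For any $x$, the triangle inequality through $a_{x_\alpha}$ gives
$$\|y_x\|_{V^{-1}}\le2(\varepsilon-\Delta(x_\alpha))+\Delta(r)+\Delta(x)\le C(\hat\alpha+\hat\Delta(x)).$$
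So the norms of $\mathcal Z_2$ are also at most $C$.

**Step 3: The family $\mathcal Z_3$.** Let $F$ be the set of heavy substituents, and put $U=V_{FF}+4I/\hat\alpha^2$. Apply Lemma EC.2 to single substitutions in $\mathcal Z_2$. It gives $\theta_{n,r_n}-\theta_{nj}\ge\hat\alpha/2$ for $(n,j)\in F$.

If $v$ is supported on $F$ and $\|v\|_U<1$, then $\|v\|_\infty<\hat\alpha/2$ and $\|v\|_V<1$. So adding $v$ preserves every site maximum, and also the answer. For $x\notin G_\varepsilon$, this implies $\langle a_x,v\rangle<\Delta(x)-\varepsilon$. Thus
$$\|(a_x)_F\|_{U^{-1}}\le\Delta(x)-\varepsilon.$$
The compounds in $\mathcal Z_3$ have $y_x=B(a_x)_F$, so $\mathcal Z_3$ has norms at most $C$ under $BUB^\top$. By (EC.4), Step 1 and $\hat\alpha\ge\hat\eta\ge\eta/2$,
$$\rho(\mathcal Z)\le C\,c(V+BUB^\top)\le CT^*.$$

**Step 4: Replacing $\ell$ by $\min\{N,\log_2M\}$.** Let $k\ge1$ be the largest number of sites at which a member of $\hat G$ differs from $r$. Since $\hat G$ is closed under resets, $k\le\min\{N,\log_2M\}$. Put
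$$W=\operatorname{diag}(V)+\tfrac12T^*\sum_ne_{n,r_n}e_{n,r_n}^\top,\qquad\text{so that } c(W)\le T^*/\ell .$$
It remains to show that $\|z\|_{W^{-1}}\le C\sqrt k$ on $\mathcal Z$.

If $\|y\|_{V^{-1}}\le a$, then $y_i^2\le a^2V_{ii}$ for each $i$, so $\|y\|_{W^{-1}}\le a\sqrt{|\operatorname{supp}y|}$. With Step 2, this handles $\mathcal Z_1$ and the members of $\mathcal Z_2$ with $x\in\hat G$. It also gives $\|e_{n,r_n}-e_{nj}\|_{W^{-1}}\le C\hat u_{nj}$ for heavy $(n,j)$.

For a general $x$, treat its heavy sites individually. Merge its other modified sites into groups of total estimated gap at most $\hat\alpha$, until no two groups can be merged. There are at most $1+2\hat\Delta(x)/\hat\alpha$ groups. Each defines a member of $\hat G$, because $\hat\alpha\le\varepsilon$, and so contributes at most $C\sqrt k\,\hat\alpha$. The triangle inequality now handles $\mathcal Z_2$.

For a compound $x$ in $\mathcal Z_3$, reset sites until reaching $x'\notin\hat G$ such that any further reset enters $\hat G$. The reset sites contribute at most $C(\hat\Delta(x)-\hat\Delta(x'))$. The compound $x'$ has at most $k+1$ modified sites.

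Let $b=\Delta(x')-\varepsilon$. At each modified site $n$, we have $\theta_{n,r_n}-\theta_{n,x'_n}\ge b$. Raising coordinate $i=(n,x'_n)$ by $b$ therefore changes the answer, so $T^*/2\ge V_{ii}\ge b^{-2}$. It follows that $\|y_{x'}\|^2_{W^{-1}}\le2(k+1)b^2$. By (EC.5), $b\le2(\hat\Delta(x')-\varepsilon)$, which handles $\mathcal Z_3$.

Thus $\ell\rho(\mathcal Z)\le CkT^*$. Together with Step 3, this proves the theorem. □

## EC.4. Proof of Theorem 3

Put $S=4s$. In this section, $F$ is the set of substituents whose true effect is at least $S$ below their site maximum. Let $k(x)$ count the substituents of $x$ in $F$. Let $N_0$ count the sites with at least two substituents outside $F$. Define
$$e(x)=\Delta(x)-\varepsilon,\qquad m(x)=S+|e(x)|,\qquad\mathcal C=\{x:1000\,m(x)\le k(x)S\}.$$
Let $\mathcal Y^\circ=\{(a_x)_F/m(x):x\in\mathcal C\}\cup\{0\}$, and define $B$ as in (EC.4) with $r=x^*$.

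**Step 1: Splitting the width.** The vector $a_{x^*}-a_x$ is $B(a_x)_F$ plus a vector of $\ell_1$-norm at most $2N_0$. Also $\Delta(x)\ge k(x)S$.

If $x\notin\mathcal C$, then $m_s(x)\ge k(x)s/1000$, so $\|B(a_x)_F\|_1\le Cm_s(x)/s$. If $x\in\mathcal C$, then $m_s(x)\ge m(x)/4$. A family of $\ell_1$-norm at most $a$ has width at most one under $2a^2\log(2d)I$. Adding designs gives
$$H_s\le C(N_0+1)^2\log(2d)/s^2+C\,\omega(B\mathcal Y^\circ).\tag{EC.6}$$

**Step 2: Valid sets yield estimates.** Suppose the true parameter is $\theta-v$, where $v$ is supported on $F$ and
$$\|v\|_\infty\le S/4,\qquad|\langle a_x,v\rangle|\le100\,m(x)\ \text{ for all }x\in\mathcal C.\tag{$*$}$$
We show that $n'\le CL_s\log^2(2N)$ assays suffice to estimate every $\langle a_x,v\rangle$, $x\in\mathcal C$, within $m(x)/4$, with probability at least $0.99$.

Choose a grid in $[-S/2,S/2]$ containing $0$ and both endpoints, whose consecutive points $t<t'$ satisfy
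$$t'-t\le10^{-3}\big(S/N+\min\{|t|,|t'|\}\big).$$
It needs only $O(\log(2N))$ points.

For each grid point $t$, simulate the instance $\theta-v-t\mathbf 1_F$ by subtracting $tk(x)$ from each reward of $x$. This instance is within $3s$ of $\theta$ in every coordinate, and $x^*$ is still optimal. Run the procedure defining $L_s$ on it $O(\log(2N))$ times, and keep the compounds listed by a majority of runs. With probability at least $0.99$, all the resulting sets are $s$-valid.

Write $e_v=e(x)+\langle a_x,v\rangle$. At shift $t$, the gap of $x$ is $\varepsilon+e_v+tk(x)$. For $x\in\mathcal C$ we have $|e_v|\le101m(x)\le0.101k(x)S$. So $x$ is listed at $-S/2$ and is not listed at $S/2$.

Choose consecutive points $t<t'$ such that $x$ is listed at $t$ and not at $t'$. Validity gives
$$-t'k(x)<e_v\le s-tk(x).$$
In particular, $k(x)\min\{|t|,|t'|\}\le|e_v|+s$. Hence the estimate $-tk(x)-e(x)$ has error at most
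$$\max\{s,\ 10^{-3}(S+101m(x)+s)\}\le m(x)/4.$$

**Step 3: Estimation requires a design of small width.** Work in $\mathbb R^F$, restricting each $V_p$ to these coordinates. Let $P=C_1\log(2d)I/S^2$, and put
$$\varphi(b)=\min_pw(\mathcal Y^\circ,P+bV_p).$$
This function is nonincreasing, and $\varphi(b')\ge\sqrt{b/b'}\,\varphi(b)$ for $b'\ge b>0$. So it is continuous. It tends to zero because the uniform design is positive definite on $\mathbb R^F$.

We claim that $\varphi(n')\le1$. Otherwise, choose $b>n'$ with $\varphi(b)=1$, attained at $p$, and draw $v\sim\mathcal N(0,(P+bV_p)^{-1})$. For large $C_1$, a union bound and Markov's inequality give $(*)$ with probability at least $0.98$. So the estimator of Step 2 succeeds with probability at least $0.97$.

After $n'$ adaptive assays, however, the posterior is Gaussian with precision $P+(b+n')V_{p'}$, for some data-dependent $p'$. Let $\xi$ be a centered posterior draw, and put $Z=\max_{y\in\mathcal Y^\circ}|\langle y,\xi\rangle|$. Given any data, $\mathbb EZ\ge\varphi(2b)\ge1/\sqrt2$.

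By the Gaussian Poincaré inequality,
$$\operatorname{Var}Z\le\max_y\operatorname{Var}\langle y,\xi\rangle\le(\pi/2)(\mathbb EZ)^2.$$
The Paley–Zygmund inequality then gives $\mathbb P(Z>1/4)\ge1/(4+2\pi)>0.09$. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Apply it to the vector $(\langle y,\xi\rangle)_y$ and a cube. Every estimator then succeeds with probability at most $0.91$, a contradiction.

Thus some $U=P+n'V_p$ has $w(\mathcal Y^\circ,U)\le1$. Any positive definite $V\succeq BUB^\top$ satisfies $B^\top V^{-1}B\preceq U^{-1}$. By (EC.4),
$$\omega(B\mathcal Y^\circ)\le CL_s\log^2(2N)+C\log(2d)/s^2.$$
In view of (EC.6), it remains to prove that $(N_0+1)^2/s^2\le C\log^4(2N)L_s$.

**Step 4: Creating ties.** Take $x_0\ne x^*$ with $|e(x_0)|\le s$. Raise its substituents by a total of at most $2s$, without exceeding any site maximum, until its gap is $\varepsilon-s$. Call this instance $\theta^\circ$.

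Lowering by $3s$ a substituent that $x_0$ does not share with $x^*$ makes its gap $\varepsilon+2s$. A valid set must contain $x_0$ in the first instance and omit it in the second. Pinsker's inequality gives $L_s\ge1/(4s^2)$.

At each of the $N_0$ sites, choose $j_n\ne x_n^*$ whose gap $g_n$ under $\theta^\circ$ is less than $S$. Modify $\theta^\circ$ as follows.

- If $j_n\ne x_{0,n}$, raise $(n,j_n)$ by $g_n$ and call it a *pivot*.
- Pair the sites with $j_n=x_{0,n}$, leaving at most one unpaired. In each pair $(n,\bar n)$, raise $(n,j_n)$ by $g_n$ and lower $(\bar n,j_{\bar n})$ by $g_n$. Call $(n,x_n^*)$ a pivot.

There are $k_0\ge(N_0-1)/2$ pivots, at distinct sites. Each is tied for best with another substituent, none is used by $x_0$, and the gap of $x_0$ is unchanged. Adding $\zeta_i$ to the $i$th pivot therefore makes that gap
$$\varepsilon-s+\sum_i(\zeta_i)_+.$$
If every $|\zeta_i|\le s$, the resulting instance is within $5s$ of $\theta$ in every coordinate.

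**Step 5: Moment matching.** Put $J=\lceil\log_2(10N)\rceil$ and $b=1/(720J)$. If $k_0<17280J^2$, the bound $L_s\ge1/(4s^2)$ already suffices. Assume otherwise.

On the nodes $0,b^2,1^2,\dots,J^2$, give node $u$ the weight $\prod_{u'\ne u}(u-u')^{-1}$. These weights alternate in sign and annihilate polynomials of degree at most $J$. Scale them so that the weight at 0 is one. The weight at $b^2$ is then at most $-1$, and the weight at $i^2$ has magnitude
$$\frac{2b^2}{i^2-b^2}\cdot\frac{(J!)^2}{(J-i)!\,(J+i)!}\le\frac{3b^2}{i^2}.$$
The positive and negative parts have the same mass, which lies in $[1,2]$. Normalize them to laws $\nu_0$ and $\nu_1$. Their first $J$ moments agree, $\mathbb E_{\nu_0}\sqrt u\le3b^2J$, and $\nu_1(\{b^2\})\ge1/2$.

Let $a=24s/(bk_0)$. Take independent $\zeta_i=\pm a\sqrt{u_i}$, with fair signs and with all $u_i$ drawn from $\nu_0$ or all from $\nu_1$. Then $|\zeta_i|\le aJ=17280J^2s/k_0\le s$.

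- Under $\nu_0$, $\mathbb E\sum_i(\zeta_i)_+\le s/20$. So the sum is at most $s$ with probability at least $0.95$.
- Under $\nu_1$, Chebyshev's inequality shows that at least $k_0/8$ of the $\zeta_i$ equal $ab$, except with probability $12/k_0\le0.05$. The sum is then at least $3s$.

The procedure defining $L_s$ therefore lists $x_0$ with probability at least $0.85$ under the first prior and at most $0.15$ under the second.

Suppose that $aJ\sqrt{L_s}\le1$. Following Meisami (2026), switch the prior one pivot at a time. Given the other pivots, the whole interaction can be generated from $L_s$ independent $\mathcal N(\zeta_i,1)$ variables. Their sufficient statistic has law $\mathcal N(\sqrt{L_s}\zeta_i,1)$.

Under the two priors, $\sqrt{L_s}\zeta_i$ lies in $[-1,1]$ and has equal moments through order $2J+1$. The density of $\mathcal N(\mu,1)$ relative to $\mathcal N(0,1)$ is $\sum_j\mu^j\mathrm{He}_j/j!$, where the Hermite polynomials are orthogonal with $\mathbb E\,\mathrm{He}_j^2=j!$. By Cauchy–Schwarz, one switch changes the transcript law in total variation by at most
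$$\Big(\sum_{j\ge2J+2}\frac1{j!}\Big)^{1/2}\le2^{-J}.$$
All switches together change it by at most $N2^{-J}\le0.1$, a contradiction. Hence $L_s>(aJ)^{-2}\ge k_0^2/(CJ^4s^2)$, as required. □

## EC.5. Proof of Theorem 4

**Step 1: Explore maintains accuracy.** By a union bound over pairs of compounds, with probability at least $1-\delta'/2$ the initial estimate has error at most $\sigma/200$ on every difference $a_x-a_{x'}$. Rounding adds at most $\sigma/10^4$, so the estimate is $\sigma$-accurate.

Suppose the current estimate is $\sigma$-accurate and the next measurement succeeds. Let $\hat\theta'$ be the next rounded estimate, and put $E(x)=\langle y_x,\hat\theta'-\theta\rangle$. Then
$$|E(x)|\le\hat m_\sigma(x)/2000+\sigma/10^4\le m_\sigma(x)/1000.$$
If $r'$ is the new empirical best compound, then
$$\hat\Delta'(x)-\Delta(x)=E(x)-E(r')-\Delta(r').$$
Taking $x=x^*$ gives $\Delta(r')\le(2\sigma+\Delta(r'))/1000$, so $\Delta(r')\le2\sigma/999$. Hence
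$$|\hat\Delta'(x)-\Delta(x)|\le m_\sigma(x)/200\le m_{\sigma/2}(x)/100.$$
With probability at least $1-\delta'$, every estimate is therefore accurate at its scale. Steps 2 and 3 work on this event.

**Step 2: Explore is correct.** If it stops because $\hat\eta\ge\sigma$, the estimate is $\hat\eta$-accurate, and Lemma EC.2 gives $\hat G=G_\varepsilon$. If it stops because $\sigma\le\gamma$, then
$$|\hat\Delta(x)-\Delta(x)|\le(\gamma+|\Delta(x)-\varepsilon|)/100.$$
Thresholding at $\varepsilon+\gamma/2$ therefore gives a $\gamma$-valid set.

**Step 3: The cost of Explore.** Accuracy and $\sigma\le\eta/2$ imply $\hat\eta\ge\sigma$. So refinements occur only at scales $\sigma>s/2$, where $s=\max\{\gamma,\eta\}$.

Let $\Lambda=\Lambda_s+\log(1/\delta')$. There are $O(\Lambda)$ rounds, and every graph has $\log Q=O(\Lambda)$. By Theorem 1(b), (EC.3) and Proposition 1, Explore uses at most $C\ell\Lambda^5(H_s+N)$ assays. Theorem 3 now gives part (b).

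**Step 4: Algorithm 2 errs with probability at most $\delta$.** Condition on the outcome of Explore in attempt $b$, and suppose $\hat G\ne G_\varepsilon$. By Lemma EC.1, some fixed $z\in\mathcal Z$ has $|\langle z,\theta-\hat\theta\rangle|>1/2$. Acceptance then requires $|\langle z,\tilde\theta-\theta\rangle|>1/4$.

This error has variance at most $1/(32\log(4b^2/\delta))$, so the event has probability at most $\delta/(2b^2)$. Summing over $b$ proves the claim. No union bound over compounds is needed.

**Step 5: Expected sample size.** Consider attempt $b$ without its budget. With probability at least $0.8$, Explore is accurate and $|\langle z,\tilde\theta-\theta\rangle|\le1/8$ on $\mathcal Z$. By Lemma EC.2, the attempt then accepts.

By Theorems 1 and 2, Lemma EC.2 and $\rho\le(\pi/2)\omega$, it does so within $A_1\log(4b^2/\delta)+A_0$ assays, where
$$A_1=C\log^2(2N)\min\{\kappa T^*,\ \ell H_\eta\},\qquad A_0=C\ell\Lambda_\eta^5(H_\eta+N).$$
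When $M=1$, use only the second entry of the minimum.

The budget $2^b$ covers this amount for all $b\ge b_0$, for some $b_0$ with
$$2^{b_0}\le C\big(A_1\log(2/\delta)+A_1\log(2+A_1)+A_0\big).$$
Therefore
$$\mathbb E\tau\le\sum_{b\le b_0}2^b+\sum_{b>b_0}2^b5^{-(b-b_0)}\le3\cdot2^{b_0}.$$
In particular, the algorithm stops almost surely when $\eta>0$.

Since $H_\eta\le CN^2\log(2d)/\eta^2$, we have $A_1\log(2+A_1)\le CA_0$. For $M\ge2$, we obtain
$$\mathbb E\tau\le C\kappa\log^2(2N)\,T^*\log(2/\delta)+C\ell\Lambda_\eta^5(H_\eta+N).\tag{EC.7}$$
Theorem 3 gives part (a).

**Step 6: Running time.** The initial scale exceeds one. Because of the term $\sigma^{-2}I$, a refinement at scale $\sigma$ uses at least $\sigma^{-2}$ assays. So $1/\sigma=O(\sqrt\tau)$ at every scale reached.

The least-squares matrix in Proposition 1 dominates $I$. Hence all estimates are polynomially bounded in $\tau$ and the largest absolute reward, and every graph has polynomial size. The number of attempts and rounds is $O(\tau+\log d)$. Theorem 1 and Proposition 1 give part (c). □

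## EC.6. Proof of Proposition 2

Take a Subset Sum instance of bit length $b$, with positive integers $w_1,\dots,w_N$ and target $W\ge\min_nw_n$. Simulate binary sites with gaps $w_n$, generating rewards to polynomial precision. Set $\varepsilon=W+2^{-b}$ and $\delta=0.1$. Then $M\ge2$.

If no subset sums to $W$, then $\eta\ge1/2$. Uniform sampling bounds $T^*$ and $L_\eta$ by a polynomial in $N$, and $\Lambda_\eta=O(b)$. By Markov's inequality, the algorithm stops within some $n_0=\mathrm{poly}(b)$ assays with probability at least $0.9$.

If a subset sums to $W$, increase one of its gaps by $2^{1-b}$. This changes the answer, and it changes the law of the first $n_0$ assays by $o(1)$ in total variation. Correctness on both instances implies that the algorithm stops by time $n_0$ with probability at most $0.2+o(1)$.

Running the algorithm for $n_0$ assays thus decides Subset Sum in randomized polynomial time. □
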